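# Limits on the redundancy of the transitivity constraints with at most one majority arc

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sukegawa and Mizuno classified the transitivity constraints of the linear ordering problem by the number of majority arcs they contain. They proved that those with at most one such arc can be dropped if the majority digraph has no directed cycle longer than 4, and asked for a weaker condition. For instances without ties, we determine how far a condition on the majority digraph can go. These constraints are redundant for all weights with a given majority tournament if and only if its directed triangles contain no tight cycle. Recognizing such tournaments is coNP-complete. On $n$ vertices, they have $O(n^2)$ directed triangles and become acyclic after $O(n\log n)$ arc reversals, and both orders are attained. We also show that, for nonnegative weights whose majority cycles have length at most $d$, the worst ratio of the true optimum to the relaxed optimum is $1/2+\Theta(d^{-1/4})$.

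Keywords: Linear ordering problem; Transitivity constraints; Redundant constraints; Tight cycles; coNP-completeness

## 1 Introduction

Let $V$ be a set of $n$ vertices and $A$ the set of ordered pairs of distinct vertices. A *tournament* on $V$ contains exactly one of $(u,v)$ and $(v,u)$ for each pair. We identify a tournament with its arc set. Given weights $w:A\to\mathbb R$, the *linear ordering problem* asks for an ordering of $V$ whose forward arcs have maximum total weight. Exact methods such as [11] start from the formulation

$$
\begin{aligned}
(P):\quad\text{maximize}\quad&\sum_{(u,v)\in A}w_{uv}x_{uv}\\
\text{subject to}\quad&x_{uv}+x_{vu}=1&&((u,v)\in A),\\
&x_{tu}+x_{uv}+x_{vt}\le 2&&(t,u,v\in V\text{ distinct}),\\
&x_{uv}\in\{0,1\}&&((u,v)\in A).
\end{aligned}
$$

Its inequalities are the *transitivity constraints*.

Let $A^+=\{(u,v):w_{uv}\ge w_{vu}\}$. We call $(V,A^+)$ the *majority digraph*. It is a tournament exactly when there are no ties. Sukegawa and Mizuno [20] studied the integer program $(RP^{[q]})$, which omits each transitivity constraint having at most $q$ of its three arcs in $A^+$. Call this relaxation *exact* if it has the same optimal solutions as $(P)$. They proved that $(RP^{[0]})$ is always exact, and that $(RP^{[1]})$ is exact if the majority digraph has no directed cycle longer than 4. They also showed that 4 cannot be replaced by 5. Since $(RP^{[1]})$ solved many benchmark instances that violate their condition, they asked for a weaker one.

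Later results on redundant transitivity constraints treat the clique partitioning problem [14, 17, 19]. For linear ordering, Condorcet-type properties [2, 13] describe optimal solutions through the strongly connected components of majority digraphs. We know of no published answer to the question of [20].

In this paper, we find the weakest sufficient condition that depends only on the majority tournament. We then establish three limits on the use of $(RP^{[1]})$: the condition is hard to test, it holds only for nearly acyclic tournaments, and without it the relaxation can overestimate the optimum by a factor approaching 2, at a rate that we determine.

## 2 Safe tournaments and their limits

We call a tournament $H$ *safe* if $(RP^{[1]})$ is exact for every $w$ with $A^+=H$.

A *tight cycle* of a digraph is a directed cycle $v_1,\dots,v_k$ on $k\ge4$ distinct vertices such that no pair $(v_i,v_{i+2})$ is an arc, with indices modulo $k$. In a tournament, this says that every three consecutive vertices form a directed triangle. It is then a tight cycle, in the usual sense, of the 3-uniform hypergraph of directed triangles.

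**Theorem 1.** *If $(V,A^+)$ has no tight cycle, then $(RP^{[1]})$ is exact, whether or not there are ties. If a tournament $H$ has a tight cycle, then for some $w$ with $A^+=H$ the optimal value of $(RP^{[1]})$ exceeds that of $(P)$. In particular, a tournament is safe if and only if it has no tight cycle.*

A tight cycle of a majority digraph has length at least 5, because one of $(v_1,v_3)$ and $(v_3,v_1)$ is an arc. So Theorem 1 contains the result of [20] on $(RP^{[1]})$, and its proof is a short extension of the argument there. The main work of this paper lies in the next three theorems.

The condition resembles the definition of a chordal graph, so one might expect it to be easy to test.

**Theorem 2.** *Deciding whether a tournament is safe is coNP-complete. This holds even if the input includes an ordering whose backward arcs form a forest.*

Thus, unless NP $=$ coNP, no sufficient condition with polynomially checkable certificates covers all safe tournaments.

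**Remark 1.** *For every $k\ge2$, there is an unsafe tournament on $9k$ vertices whose proper subtournaments are all safe. Moreover, $(P)$ remains NP-hard when $A^+$ is a safe tournament.*

Next we measure how much Theorem 1 gains. Let $\mathrm{fas}(H)$ be the minimum number of backward arcs in an ordering of $H$. A strongly connected tournament on at least three vertices is Hamiltonian [6]. Hence a tournament satisfying the condition of [20] has strong components of size at most 4. It has $\mathrm{fas}(H)\le n/3$ and at most $n/2$ directed triangles.

**Theorem 3.** *Over all safe tournaments $H$ on $n$ vertices, the maximum of $\mathrm{fas}(H)$ is $\Theta(n\log n)$, and the maximum number of directed triangles is $\Theta(n^2)$.*

Hypergraphs of directed triangles also arise in Turán problems on tight cycles [3]. For arbitrary 3-uniform hypergraphs without tight cycles, Letzter [16] bounded the number of edges by $O(n^2\log^5n)$, while Janzer [12] constructed examples with $\Omega(n^2\log n/\log\log n)$ edges. So the quadratic bound in Theorem 3 cannot follow from any bound for general hypergraphs.

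Finally, we extend the bound on the cycle length in [20] to all lengths. Let $\rho(d)$ be the infimum of $\mathrm{opt}(P)/\mathrm{opt}(RP^{[1]})$ over all instances with nonnegative weights, not all zero, whose majority digraph has no directed cycle longer than $d$. The result of [20] gives $\rho(4)=1$.

**Theorem 4.** *There is an absolute constant $c$ such that, for all $d\ge4$,*
$$\frac12+\frac{1}{192}\,d^{-1/4}\ \le\ \rho(d)\ \le\ \frac12+c\,d^{-1/4}.$$
*The upper bound already holds for instances without ties.*

The lower bound concerns acyclic subgraphs of oriented graphs without directed 4-cycles. The closest work we know is that of Fox, Himwich and Mani [9]. They improve a bound of Berger and Shor [4] for unweighted oriented graphs that exclude a fixed bipartite subgraph. Here we need a weighted bound with the sharp exponent in the number of vertices.

## 3 Proofs

For a solution $\boldsymbol x$, let $T_{\boldsymbol x}=\{(u,v):x_{uv}=1\}$. The following is a case of Lemma 1 of [20], whose argument we recall.

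**Lemma 1.** *Let $\boldsymbol x$ be optimal for $(RP^{[1]})$. If $T_{\boldsymbol x}\cap A^+$ is acyclic, then so is $T_{\boldsymbol x}$.*

*Proof.* Let $(s,t)\in T_{\boldsymbol x}$, and let $S$ be the set reachable from $s$ in $T_{\boldsymbol x}\cap A^+$. If $t\notin S$, reverse all arcs of $T_{\boldsymbol x}$ leaving $S$. None of them is in $A^+$, so the objective value increases. No directed triangle is created, which contradicts optimality. Hence each arc of $T_{\boldsymbol x}$ can be replaced by a directed path in $T_{\boldsymbol x}\cap A^+$. □

We write $u\to v$ for an arc of the tournament $H$ under discussion. We will use twice that an undirected graph on $r$ vertices without a 4-cycle has at most $r^{3/2}$ edges [15].

### Proof of Theorem 1

Suppose that an optimal solution $\boldsymbol x$ of $(RP^{[1]})$ is infeasible for $(P)$. By Lemma 1, $T_{\boldsymbol x}\cap A^+$ has a directed cycle. Let $v_1,\dots,v_k$ be a shortest one. The constraint for $v_i,v_{i+1},v_{i+2}$ is present in $(RP^{[1]})$, so $(v_i,v_{i+2})\in T_{\boldsymbol x}$ for all $i$. This gives $k\ge4$, and minimality gives $(v_i,v_{i+2})\notin A^+$. The cycle is therefore tight.

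Conversely, let $C$ be a tight cycle of length $k$ in a tournament $H$. Give weight $n^2$ to the arcs of $C$, weight 1 to the other arcs of $H$, and weight 0 to all remaining arcs. Then $A^+=H$. Obtain $T$ from $H$ by reversing every arc outside $C$, so that $T\cap A^+=C$.

A directed triangle of $T$ with two arcs in $A^+$ would consist of consecutive vertices $v_i,v_{i+1},v_{i+2}$ of $C$. But the arc $(v_{i+2},v_i)$ of $H$ has been reversed. Thus $T$ is feasible for $(RP^{[1]})$ and has value $kn^2$. Every ordering has value at most $(k-1)n^2+\binom n2$, which is smaller. □

### Proof of Theorem 2

A tight cycle certifies that a tournament is unsafe, so the problem is in coNP. We reduce satisfiability to the existence of a tight cycle.

**Step 1: a coloured digraph.** This step adapts the reduction for paths with forbidden pairs [10]. Given a CNF formula with nonempty clauses, we build a digraph $\Gamma$ with coloured nodes. It is a ring of *stages*, one for each variable and one for each clause. A stage consists of internally disjoint directed paths from one *junction* node to the next. Each junction has a private colour.

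- A clause $Q$ has one path for each literal $\lambda\in Q$. The path has a single inner node, of colour $(Q,\lambda)$.
- A variable has one path for each truth value. The path has one inner node with a private colour. It also has one inner node of colour $(Q,\lambda)$ for each clause $Q$ and literal $\lambda\in Q$ that this value makes false.

A directed cycle of $\Gamma$ chooses one path in each stage. Hence the formula is satisfiable if and only if $\Gamma$ has a *rainbow* cycle, that is, a directed cycle whose nodes have distinct colours. We use two properties of $\Gamma$.

(G1) The ends of each arc have different colours.

(G2) The arcs can be numbered $e_1,\dots,e_m$ so that arcs with a common head are consecutive, and so are arcs with a common tail.

Property (G2) holds because only junctions have several entering or several leaving arcs, and no arc joins two junctions.

**Step 2: the tournament.** Take one vertex for each colour, and write $z_p$ for the vertex of the colour of node $p$. For each node $p$, take two ordered blocks of new vertices:
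$$L_p=\big(a_p,\ s_p,\ (s_e)_{e\text{ enters }p},\ b_p\big),\qquad R_p=\big(b'_p,\ t_p,\ (t_e)_{e\text{ leaves }p},\ a'_p\big).$$
From left to right, place all blocks $L_p$, then the colour vertices, then all blocks $R_p$. By (G2), we can do this so that
$$s_{e_1}<\dots<s_{e_m}<t_{e_m}<\dots<t_{e_1}.\tag{1}$$

We call the following pairs *links*, and write the left end first:

- the *entrances* $[a_p,b_p]$ and the *exits* $[b'_p,a'_p]$;
- the *left links* $[a_p,z_p]$ and the *right links* $[z_p,a'_p]$;
- the *long links* $[s_\alpha,t_\alpha]$, where $\alpha$ is a node or an arc of $\Gamma$.

In the tournament $H$, links point to the left and all other pairs point to the right. The links form a forest. We claim that $H$ has a tight cycle if and only if $\Gamma$ has a rainbow cycle.

Given a rainbow cycle, replace each of its nodes $p$, entered by the arc $e$, with
$$t_e,\ s_e,\ b_p,\ a_p,\ s_p,\ z_p,\ t_p,\ a'_p,\ b'_p.\tag{2}$$
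The resulting cyclic sequence follows arcs of $H$, and its vertices are distinct because the colours are distinct. Any three consecutive vertices are the two ends of a link and a vertex between them that is linked to neither. They form a directed triangle, so the cycle is tight.

**Step 3: moves.** For the converse, let $C$ be a tight cycle of $H$. It uses at least one link as an arc. The part of $C$ from one of its links to the next (possibly the same link) is a sequence
$$y_0,y_1,\dots,y_r,y_{r+1}\qquad(r\ge1),$$
where $[y_1,y_0]$ and $[y_{r+1},y_r]$ are links and $y_1<\dots<y_r$. We call it a *move*. Any four consecutive terms are distinct, and $y_{i+2}\to y_i$ for $0\le i\le r-1$.

A move is a *shift* if
$$y_{r+1}<y_1\le y_r<y_0.$$
A shift takes both ends of the link strictly to the left, so $C$ cannot consist of shifts alone.

*Every move with $r\le2$ is a shift.* This is clear for $r=1$, so let $r=2$. If $y_2>y_0$, then $y_1<y_0<y_2$ is a path of two links. Only colour vertices have links on both sides, so $y_1=a_p$ and $y_2=a'_q$ for some $p,q$. Since $y_3\ne y_0$, we get $y_3=b'_q$, contradicting $y_3\to y_1$. Likewise, if $y_3>y_1$, then $y_1<y_3<y_2$ is a path of two links. This gives $y_0=b_p$ and $y_2=a'_q$, contradicting $y_2\to y_0$.

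*A move with $r\ge3$ has the following properties*, which follow directly from $y_{i+2}\to y_i$.

(M1) $[y_i,y_{i+2}]$ is a link for $1\le i\le r-2$.

(M2) $y_1$ has two links to its right, ending at $y_0$ and $y_3$. Also, $y_r$ has two links to its left, ending at $y_{r-2}$ and $y_{r+1}$.

**Step 4: no left or right link is an arc of $C$.** Consider a move starting at a left link, so that $y_0=z_p$ and $y_1=a_p$. Suppose $r\ge3$. Then $y_3=b_p$, and so $y_2=s_\alpha$ for some $\alpha$. As $b_p$ has only one link, (M2) gives $r\ge4$, and (M1) gives $y_4=t_\alpha$. As $t_\alpha$ has only one link, $r\ge5$. Now (M1) requires a link from $b_p$ to the right, and there is none.

The move is therefore a shift to a link $[u,v]$ with $u<a_p\le v<z_p$. Such a link is again a left link. Repeating the argument shows that all moves of $C$ are shifts, which is impossible.

Now consider a move ending at a right link $[z_q,a'_q]$. If $r\ge3$, the same argument read backwards gives $y_{r-2}=b'_q$, $y_{r-1}=t_\alpha$ and $y_{r-3}=s_\alpha$, and then a nonexistent link from $b'_q$ to the left. So the move is a shift from a link $[u,v]$ with $z_q<u\le a'_q<v$. This is again a right link, and we reach the same contradiction.

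**Step 5: the moves with $r\ge3$.** By (M2), $y_1$ is some $a_p$ or a colour vertex, and $y_r$ is some $a'_q$ or a colour vertex. Step 4 leaves only
$$y_0=b_p,\quad y_1=a_p,\quad y_3=z_p,\qquad y_{r-2}=z_q,\quad y_r=a'_q,\quad y_{r+1}=b'_q.$$
Since $a_p<y_2$ and $y_2\to b_p$, we have $y_2=s_\alpha\in L_p$ for some $\alpha$. Since $y_3\ne a'_q$, we have $r\ge4$ and $y_4=t_\alpha$. This vertex is not $a'_q$ and has no link to its right, so $r=5$ and $z_p=z_q$. From $b'_q\to t_\alpha$ and $t_\alpha<a'_q$, we get $t_\alpha\in R_q$.

If $\alpha$ were an arc, it would go from $q$ to $p$, contrary to (G1). Hence $\alpha=p=q$, and the move is
$$b_p,\ a_p,\ s_p,\ z_p,\ t_p,\ a'_p,\ b'_p.$$
We call this move the *passage through $p$*.

**Step 6: recovering a rainbow cycle.** The cycle $C$ consists of shifts and at least one passage. Consider a passage through $p$, and let the next passage along $C$ be through $q$. A sequence of shifts leads from the exit of $p$ to the entrance of $q$.

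The first shift ends at a link $[u,v]$ with $u<b'_p\le v<a'_p$. This is a long link with its right end in $R_p$. It is not $[s_p,t_p]$, since $t_p$ is followed on $C$ by $a'_p$. So it is $[s_e,t_e]$ for an arc $e$ leaving $p$.

The last shift starts at a link $[u,v]$ with $a_q<u\le b_q<v$. This is a long link with its left end in $L_q$. It is not $[s_q,t_q]$, since $s_q$ is preceded on $C$ by $a_q$. So it is $[s_f,t_f]$ for an arc $f$ entering $q$.

If $e\ne f$, the shifts in between give $s_f<s_e$ and $t_f<t_e$, contrary to (1). Thus $e=f=(p,q)$, and the passages follow a closed directed walk of $\Gamma$. They use distinct colour vertices, so this walk is a rainbow cycle. The construction takes polynomial time, and Theorem 1 completes the proof. □

### Proof of Remark 1

Let $\Gamma$ be a directed cycle on $k$ nodes with distinct colours. It satisfies (G1) and (G2), and Step 2 gives an unsafe tournament on $9k$ vertices. By Steps 5 and 6, every tight cycle contains the sequence (2) for every node, and so uses all vertices. This proves the first assertion.

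Step 3 shows that, in any ordered tournament, a move other than a shift requires a vertex on two backward arcs. Hence a tournament is safe if its backward arcs in some ordering form a matching.

Let $D$ be a simple digraph on $N$ vertices. Take copies $v',v''$ of each vertex and place all $v'$ before all $v''$. Let the backward arcs be the pairs $(v'',v')$, and give them weight $2N^4$. Give weight $2N^2$ to $(u',v'')$ for each arc $(u,v)$ of $D$, weight 1 to the other arcs of this tournament, and weight 0 to all remaining arcs. There are fewer than $2N^2$ arcs of weight 1. So the weight lost by an optimal ordering, divided by $2N^2$ and rounded down, is the minimum size of a feedback arc set of $D$. Computing this size is NP-hard. □

### Proof of Theorem 3

Call an ordering of $H$ *optimal* if it has $\mathrm{fas}(H)$ backward arcs. We identify vertices with their positions $1,\dots,n$. The *length* of an arc is the distance between its ends.

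**Lemma 2.** *There is an absolute constant $c_0$ such that an optimal ordering of an $n$-vertex tournament without tight cycles has at most $c_0n$ backward arcs of length at least $n/3$.*

*Proof.* By increasing $c_0$, we may assume that $n$ is large. Call a vertex *heavy* if it meets at least $n/30$ backward arcs, and *light* otherwise. Put $h=14400$. For a vertex $v$, let
$$\Lambda(v)=\{(a,b):v\to a\to b\to v\}.$$

*First, $|\Lambda(v)|\ge n^2/h$ for every heavy $v$.* Call $(a,b)$ *inverted* if $v\to a$, $b\to v$ and $a<b$. Pivot on $v$ as in [1]: list its in-neighbours, then $v$, then its out-neighbours, keeping the order within both groups. All arcs at $v$ become forward, and the other pairs that change order are exactly the inverted ones. By optimality, at least half of the inverted pairs satisfy $a\to b$, and hence belong to $\Lambda(v)$.

Suppose that $v$ has $k\ge n/60$ in-neighbours to its right, and let $b$ be the $j$th of them. Moving $v$ just after $b$ turns $j$ backward arcs forward. By optimality, at least $j$ out-neighbours of $v$ lie between $v$ and $b$. So there are at least $1+\dots+k\ge k^2/2$ inverted pairs, and $|\Lambda(v)|\ge k^2/4\ge n^2/h$. The remaining case, in which $v$ has at least $n/60$ out-neighbours to its left, is symmetric.

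*Second, there are fewer than $h$ heavy vertices.* For $v\ne v'$, the set $\Lambda(v)\cap\Lambda(v')$ is a bipartite graph between the out-neighbours and the in-neighbours of $v$. A 4-cycle in it, with sides $\{a,a'\}$ and $\{b,b'\}$, would give the tight cycle $v,a,b,v',a',b'$. Hence $|\Lambda(v)\cap\Lambda(v')|\le n^{3/2}$. The sets $\Lambda(v)$ of $h$ heavy vertices would together contain at least
$$n^2-\binom h2n^{3/2}>\binom n2$$
arcs of the tournament, which is impossible. In particular, at most $hn$ arcs meet a heavy vertex.

*Third, we bound the long backward arcs between light vertices.* Divide the positions into the six intervals $((j-1)n/6,\ jn/6]$. An arc of length at least $n/3$ has one of them strictly between its ends. Fix such an interval $M$. Consider the bipartite graph of backward arcs from light vertices on the right of $M$ to light vertices on the left of $M$.

Suppose this graph has at least $2n$ edges. Repeatedly deleting vertices of degree at most 2 leaves a nonempty graph of minimum degree at least 3. Breadth-first search then finds an undirected cycle $t_1,s_1,\dots,t_k,s_k$ with $2\le k\le\log_2n+1$, where the $s_i$ lie on the left of $M$.

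For each $i$, at least $n/6-1-4n/30\ge k$ vertices of $M$ share no backward arc with any of $s_i,t_i,s_{i+1},t_{i+1}$. Choose distinct such vertices $m_1,\dots,m_k$. Then $s_i,s_{i+1}\to m_i\to t_i,t_{i+1}$, so
$$t_1,s_1,m_1,\ t_2,s_2,m_2,\ \dots,\ t_k,s_k,m_k$$
is a tight cycle, a contradiction.

Each interval thus accounts for fewer than $2n$ arcs, and the total is at most $(h+12)n$. □

**Upper bounds.** Fix an optimal ordering of a safe tournament and an integer $\ell\ge1$. Every arc with length in $[\ell,2\ell)$ lies in a window $(i\ell,(i+3)\ell]\cap\{1,\dots,n\}$ for some integer $i\ge0$. Its length is at least a third of the size of this window. Each window is an optimal ordering of its own subtournament, and each vertex lies in at most three windows. By Lemma 2, at most $3c_0n$ backward arcs have length in $[\ell,2\ell)$.

Summing over $\ell=1,2,4,\dots$ gives $\mathrm{fas}(H)=O(n\log n)$. It also shows that the backward arcs have total length $O(n^2)$.

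Now charge each directed triangle to a longest backward arc in it. A directed triangle on $t<u<v$ has either the single backward arc $(v,t)$, or the two backward arcs $(v,u)$ and $(u,t)$. If the charged arc has length $\ell$, the third vertex lies between its ends or within distance $\ell$ of one of them. So this arc is charged at most $3\ell$ times, and there are $O(n^2)$ directed triangles.

**Lower bounds.** We use a family known from tournament colouring [5]. Let $H_1$ be a single vertex. Form $H_{j+1}$ from two copies $X,Y$ of $H_j$ and a new vertex $v$, with all arcs directed from $v$ to $X$, from $X$ to $Y$, and from $Y$ to $v$. Then $H_j$ has $2^j-1$ vertices.

A directed triangle of $H_{j+1}$ lies in $X$, lies in $Y$, or consists of $v$ and one vertex from each copy. Triangles of different kinds share at most one vertex, so all consecutive triples of a tight cycle are of one kind. They cannot all contain $v$. By induction, $H_j$ has no tight cycle.

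The tournament $H_{j+1}$ has $(2^j-1)^2$ directed triangles through $v$. A perfect matching between $X$ and $Y$ selects $2^j-1$ arc-disjoint ones. By induction, $H_j$ has $(j-2)2^{j-1}+1$ arc-disjoint directed triangles, and each contains a backward arc in every ordering. For general $n$, take the largest $H_j$ that fits and repeatedly add a vertex that beats all others. □

### Proof of Theorem 4

We use Grothendieck's theorem in its factorization form (see [18]). Suppose that a real square matrix $S$ satisfies $|\xi^{\top}S\eta|\le\sigma$ for all $\pm1$ vectors $\xi,\eta$. Then there are probability vectors $p,q$ such that, for all real vectors $\xi,\eta$,
$$|\xi^{\top}S\eta|\le2\sigma\Big(\sum_up_u\xi_u^2\Big)^{1/2}\Big(\sum_uq_u\eta_u^2\Big)^{1/2}.\tag{3}$$
The passage from orderings to cuts in the next proof follows [7].

**Lemma 3.** *Let a digraph on $N$ vertices have no directed cycle of length 1, 2 or 4. For any nonnegative arc weights of total 1, some ordering has forward weight at least $1/2+N^{-1/4}/192$.*

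*Proof.* Let $W$ be the weight matrix and $S=W-W^{\top}$. Write $S(X,Y)=\sum_{u\in X,v\in Y}S_{uv}$. Let $\alpha$ be the maximum, over all orderings, of the forward weight minus the backward weight.

For disjoint $X,Y$, place $X$ directly before $Y$. Place the other vertices all first or all last with equal probability, and order each of the three groups uniformly at random. The expected difference is $S(X,Y)$. Since $X$ and $Y$ can be exchanged, $|S(X,Y)|\le\alpha$. For arbitrary $X,Y$, skew-symmetry gives
$$S(X,Y)=S(X\setminus Y,\,Y)+S(X\cap Y,\,Y\setminus X),$$
so $|S(X,Y)|\le2\alpha$. Hence (3) holds with $\sigma=8\alpha$.

Put $\mu_u=(p_u+q_u+1/N)/3$, $B_{uv}=W_{uv}/\sqrt{\mu_u\mu_v}$ and $E=B-B^{\top}$. Write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. By (3), $\varepsilon:=\|E\|\le48\alpha$. The quadratic form of $B$ equals 1 at the unit vector $(\sqrt{\mu_u})_u$, so $\|B\|\ge1$.

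There is no closed directed walk of length 2 or 4. Thus $B$ and $B^{\top}$ have disjoint supports, and so do $B^2$ and $(B^{\top})^2$. Using $B^2-(B^{\top})^2=BE+EB^{\top}$, we obtain
$$2\|B\|_F^2=\|E\|_F^2\le N\varepsilon^2,\qquad 2\|B^2\|_F^2=\|BE+EB^{\top}\|_F^2\le4\varepsilon^2\|B\|_F^2\le2N\varepsilon^4.$$
Consequently,
$$\|B\|^2=\|BB^{\top}\|=\|B^2-BE\|\le\sqrt N\,\varepsilon^2+\varepsilon\|B\|.$$
As $\|B\|\ge1$, this gives $1\le\sqrt N\varepsilon^2+\varepsilon$, and hence $\varepsilon\ge N^{-1/4}/2$. So $\alpha\ge N^{-1/4}/96$. The best forward weight is $(1+\alpha)/2$. □

**Lower bound.** Let $\boldsymbol x$ be optimal for $(RP^{[1]})$ and put $K=T_{\boldsymbol x}\cap A^+$. A directed 4-cycle $v_1,v_2,v_3,v_4$ in $K$ would force $x_{v_1v_3}=x_{v_3v_1}=1$, so $K$ has none. Put
$$g_{uv}=w_{uv}-\min(w_{uv},w_{vu}),\qquad w_0=\sum_{\{u,v\}}\min(w_{uv},w_{vu})\ge0.$$
Every tournament $T$ has value $w_0+g(T)$. Since $g$ is nonnegative and vanishes outside $A^+$, we have $\mathrm{opt}(RP^{[1]})=w_0+g(K)$.

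Choose a tournament $H$ with $K\subseteq H\subseteq A^+$. By [6], its strong components have at most $d$ vertices. Order the components topologically, and order each one by applying Lemma 3 to the arcs of $K$ inside it, with the weights $g$ rescaled. The resulting ordering has value at least $w_0+(1/2+d^{-1/4}/192)\,g(K)$, which proves the bound.

**Upper bound.** By enlarging $c$, we may assume $d\ge8$. Let $q$ be the largest power of 2 with $N=2q^2\le d$, so that $N>d/4$. Let $G$ be the incidence graph of the points and nonvertical lines of $\mathbb F_q^2$. It is bipartite, has $N$ vertices and $q^3$ edges, and has no 4-cycle.

Orient the edges of $G$ independently and uniformly at random. We apply the dyadic argument of Fernandez de la Vega [8]. Halving an ordering $i$ times gives an ordered partition into $2^i$ blocks. There are at most $2^{iN}$ such partitions. For a fixed partition, the number of edges first separated by the $i$th halving is at most
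$$M_i=2^{i-1}\big(N/2^{i-1}\big)^{3/2}=2^{-(i-1)/2}N^{3/2}.$$
By Hoeffding's inequality, the forward edges among them outnumber the backward ones by more than $2\sqrt{iNM_i}$ with probability at most $e^{-2iN}$. Since $\sum_{i\ge1}2^{iN}e^{-2iN}<1$, some orientation $K$ avoids all these events. In every ordering, the number of forward arcs of $K$ is then at most
$$\frac{q^3}{2}+\sum_{i\ge1}\sqrt{iNM_i}=\frac{q^3}{2}+O(N^{5/4}).$$

Extend $K$ to a tournament $T$ that contains $(t,v)$ whenever $(t,u),(u,v)\in K$. This is possible because $G$ has no cycle of length 3 or 4. Give weight 1 to the arcs of $K$, weight $N^{-2}$ to the reverse of each arc of $T\setminus K$, and weight 0 to all remaining arcs.

There are no ties, and $T\cap A^+=K$. By construction, no directed triangle of $T$ has two arcs in $K$. So $T$ is feasible for $(RP^{[1]})$ with value $q^3$, whereas $\mathrm{opt}(P)\le q^3/2+O(N^{5/4})$. No cycle is longer than $N\le d$, and $q^3=(N/2)^{3/2}$. Hence $\rho(d)\le1/2+O(d^{-1/4})$. □

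## 4 Conclusion

For instances without ties, the absence of tight cycles is the weakest condition on the majority digraph that makes $(RP^{[1]})$ exact. Compared with the condition of [20], it raises the attainable number of directed triangles from $\Theta(n)$ to $\Theta(n^2)$, and the attainable distance from an acyclic tournament from $\Theta(n)$ to $\Theta(n\log n)$. No condition on the majority tournament can go further, and testing this one is coNP-complete.

Theorems 1–3 do not limit conditions that use the magnitudes of the weights. They show that, for a tie-free instance with substantially more than $n^2$ majority triangles, any proof that $(RP^{[1]})$ is exact must use those magnitudes. We have not determined the leading constants in Theorems 3 and 4, nor a necessary and sufficient condition when ties are present.
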